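# Minimax Rates below √T for Strongly Convex Online Stochastic Optimization: A Filtered-Model Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization in which the objective and the constraints are expectations under time-varying distributions, and one sample is observed per round. Existing guarantees for the larger of dynamic regret and constraint violation are of order $\sqrt T$ or worse. We determine the minimax rate for smooth, strongly convex problems under a linear independence constraint qualification. Let $\Delta$ bound the total drift of the minimizers and of the expected constraints. The objectives and the Lagrange multipliers may otherwise vary freely. Up to logarithmic factors, the rate is

$$1+\min\{\sqrt{T\Delta},\;T^{3/7}\Delta^{2/7}\}+T^{1/3}\Delta^{2/3}.$$

It is polylogarithmic without drift, and it is $T^{3/7}$ for unit drift. The upper bound is attained by an augmented Lagrangian method with filtered constraint models and a large penalty parameter. The lower bound applies to every algorithm, already with one variable and one affine constraint.

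**Keywords:** online stochastic optimization; time-varying distribution; augmented Lagrangian method; dynamic regret; minimax rate

## 1. Introduction

In online optimization, the decision $x_t$ is fixed before the data of round $t$ are seen [1]. When these data are random and their distribution changes, the problem of round $t$ is

$$\min_{x\in X}\;F_t(x):=E[f(x,\theta_t)]\quad\text{s.t.}\quad G_t(x):=E[g(x,\xi_t)]\le0. \tag{1}$$

Let $x_t^*$ be its solution. Following Cao et al. [2], performance is measured by

$$\mathrm{Regret}(T):=E\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^*)\big),\qquad \mathrm{Violation}_i(T):=E\sum_{t=1}^TG_{t,i}(x_t).$$

Wang et al. [3] apply the model-based augmented Lagrangian method of Liu et al. [4] to (1). For convex data they state regret $O(\sqrt{T\bar\Delta})$ and violation $O(\sqrt T)$, where $\bar\Delta$ bounds the path length of $x_t^*$. They are motivated in part by the fast convergence of the deterministic method on regular problems [5]. Their bounds do not show whether any such acceleration survives sampling and drift.

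The order $\sqrt T$ also appears in the other work on noisy constraints. Yu et al. [6] obtain it for a fixed constraint distribution under Slater's condition, and [7] removes that condition at a logarithmic cost. Aggarwal [8] treats noisy time-varying constraints and proves that $\sqrt{T\log T}$ is optimal without Slater's condition. Chen et al. [9] bound dynamic regret through the drift of both the minimizers and the constraints, as we do, with rates of order $T^{2/3}$ or larger.

Faster rates are known in neighboring settings. Without stochastic constraints, Baby and Wang [10] obtain dynamic regret $\tilde O(1+T^{1/3}\Delta^{2/3})$ for strongly convex losses. Sinha and Vaze [11] obtain logarithmic regret against a fixed decision satisfying every *realized* constraint, which $x_t^*$ need not do. In stationary resource allocation and scheduling, fast rates follow from correcting past consumption errors gradually [12–14]. Those arguments rely on a constant optimal multiplier. In (1), the multiplier can vary arbitrarily within a bounded set while the minimizer stays still.

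We determine the best possible rate on regular problems. Define

$$\Phi(T,\Delta):=1+\min\{\sqrt{T\Delta},\,T^{3/7}\Delta^{2/7}\}+T^{1/3}\Delta^{2/3}.$$

| Drift | Order of $\Phi$ |
|---|---|
| $0\le\Delta\le T^{-1/3}$ | $1+\sqrt{T\Delta}$ |
| $T^{-1/3}\le\Delta\le T^{1/4}$ | $T^{3/7}\Delta^{2/7}$ |
| $T^{1/4}\le\Delta\le T$ | $T^{1/3}\Delta^{2/3}$ |

Our contributions are as follows.

1. We give a filtered-model augmented Lagrangian method (FMALM) with regret and violation $\tilde O(\Phi)$ (Theorem 1). It handles several nonlinear stochastic constraints and changing active sets, without strict complementarity. To our knowledge, this is the first joint guarantee below $\sqrt T$ for (1) with drifting constraints.
2. We prove that every algorithm has regret or violation $\Omega(\Phi)$ on some instance (Theorem 2). Thus stochastic constraints change the exponent of the unconstrained rate for $T^{-1}\ll\Delta\ll T^{1/4}$.
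3. We show that bounding the drift of the minimizers alone, as in [3], does not permit any rate below $\sqrt T$, even on regular problems (Proposition 1).

## 2. FMALM for Online Stochastic Optimization

This section states the assumptions and then describes the models and the updates.

### 2.1. The Online Stochastic Optimization Problem

The pairs $(\theta_t,\xi_t)$ are independent across rounds. Their distributions are unknown and fixed in advance, and $\theta_t$ and $\xi_t$ may be dependent. After choosing $x_t$, the learner observes $f_t=f(\cdot,\theta_t)$ and $g_t=g(\cdot,\xi_t):X\to\mathbb R^m$. A quantity indexed by $t$ is *predictable* if it is determined by the samples before round $t$.

Vector norms are Euclidean and matrix norms are operator norms. For a map $h:X\to\mathbb R^m$, put

$$\|h\|_*:=\sup_{x\in X}\|h(x)\|+\sup_{x\in X}\|\nabla h(x)\|.$$

The horizon $T$ and the constants $L\ge1$, $\gamma\in(0,1]$ and $\Delta\in[0,T]$ below are known.

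**Assumption 1.** The set $X\subset[-L,L]^n$ is compact and convex. The samples are differentiable near $X$. On $X$ they satisfy $\|\nabla f_t\|\le L$ and $\|g_t\|_*\le L$, the maps $\nabla f_t$ and $\nabla g_t$ are $L$-Lipschitz, and the components of $g_t$ are convex. Each $F_t$ is $\gamma$-strongly convex.

**Assumption 2 (Regularity).** For every $t$:

1. Some $x_t^\circ\in X$ satisfies $G_t(x_t^\circ)\le-\gamma\mathbf 1$.
2. The ball of radius $\gamma$ around $x_t^*$ lies in $X$.
3. The gradients $\nabla G_{t,i}(x_t^*)$ with $G_{t,i}(x_t^*)\ge-\gamma$, if there are any, form a matrix of full row rank with least singular value at least $\gamma$.

**Assumption 3 (Drift).** With $\delta_t:=\|x_{t+1}^*-x_t^*\|+\|G_{t+1}-G_t\|_*$, we have $\sum_{t<T}\delta_t\le\Delta$.

For an interval $I$ of rounds, let $\Delta(I)$ be the sum of $\delta_t$ over all $t$ with $t,t+1\in I$. Let $\bar g_I$ and $\bar G_I$ be the averages of $g_t$ and $G_t$ over $I$.

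Constants $C$ depend only on $n,m,L,\gamma$. The notation $\tilde O(\cdot)$ hides such a constant and a fixed power of $\log(eT)$.

### 2.2. FMALM Algorithm

Write $\Phi=\Phi(T,\Delta)$ and set

$$w=\lceil T/\Phi\rceil,\qquad J=1+\sqrt w\,\Delta,\qquad \ell=C_0\sqrt{\log(eT)},$$

where $C_0\ge2$ is fixed in Section 3. Since $1\le\Phi\le3T$, we have $T/\Phi\le w\le\min\{T,4T/\Phi\}$.

The rounds are divided into consecutive blocks $I_1,\dots,I_N$, the last of which may be cut short. In each round we use a predictable model $\hat g_t$ of $G_t$, chosen according to the drift.

**Averaged model** ($\Delta<T^{-1/3}$). Take $|I_k|=\min\{2^{k-1},w\}$ and penalty $\sigma=T$. Put $\hat g_1=0$, and $\hat g_t=\bar g_{I_{k-1}}$ for $t\in I_k$, $k\ge2$.

**Filtered model** ($\Delta\ge T^{-1/3}$). Take $|I_k|=w$ and penalty $\sigma=\max\{1,\sqrt{w/J}\}$. The model is a pilot estimate plus an offset.

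The pilot starts at $A_1=0$. After round $t$, look for an interval $W$ that ends at $t$, starts after the round of the previous update, and satisfies

$$\|\bar g_W-A_t\|_*>3\ell/\sqrt{|W|}. \tag{2}$$

If there is one, *update* by setting $A_{t+1}=\bar g_W$. Otherwise set $A_{t+1}=A_t$.

For a vector sequence $a$, let $\bar a_k=w^{-1}\sum_{t\in I_k}a_t$, with $\bar a_k=0$ for $k\le0$. Define $(\mathsf Ka)_t=2\bar a_{k-1}-\bar a_{k-2}$ for $t\in I_k$. The model is

$$\hat g_t(x)=A_t(x)+(\mathsf Kr)_t,\qquad r_t:=g_t(x_t)-A_t(x_t).$$

Restart tests like (2) are standard in nonstationary estimation; see [15]. The offset is a causal form of Tukey's twicing [16]. Both models have convex components and satisfy $\|\hat g_t\|_*\le7L$.

**Updates.** Put

$$D=2L\sqrt n,\quad \kappa=L+\gamma D/2,\quad \Lambda=4\kappa D/\gamma,\quad \mathcal M=\{\mu\ge0:\|\mu\|\le\Lambda\}.$$

Given a margin $\tau\in[0,\gamma/4]$, the constraint part of the augmented Lagrangian is

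$$\psi_t(x)=\max_{\mu\in\mathcal M}\Big\{\langle\mu,\hat g_t(x)+\tau\mathbf 1\rangle-\frac1{2\sigma}\|\mu-\lambda_t\|^2\Big\}.$$

A forecaster proposes $y_t\in[-L,L]^n$, and we compute

$$x_t\in\arg\min_{x\in X}\{\psi_t(x)+\kappa\|x-y_t\|\},\qquad \mu_t=\Pi_{\mathcal M}\big(\lambda_t+\sigma(\hat g_t(x_t)+\tau\mathbf 1)\big). \tag{3}$$

The distance term adapts a reduction of Cutkosky and Orabona [17]. Since $\nabla\psi_t(x_t)=\nabla\hat g_t(x_t)^\top\mu_t$, the optimality condition gives a vector $q_t\in\nabla\hat g_t(x_t)^\top\mu_t+N_X(x_t)$ with

$$\|q_t\|\le\kappa,\qquad\langle q_t,y_t-x_t\rangle=\kappa\|y_t-x_t\|. \tag{4}$$

Here $N_X$ is the normal cone. By convexity,

$$\langle\mu_t,\hat g_t(x_t)-\hat g_t(u)\rangle\le\langle q_t,x_t-u\rangle\qquad(u\in X). \tag{5}$$

> **Algorithm 1 (FMALM)**
>
> Set $\lambda_1=0$. For $t=1,\dots,T$:
>
> 1. If a block starts, restart the forecaster of Lemma 1 in each coordinate.
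> 2. Obtain $y_t$, form $\hat g_t$, and compute $x_t,\mu_t,q_t$ from (3) and (4).
> 3. Play $x_t$ and observe $f_t,g_t$.
> 4. Give the forecaster the label $c_t=y_t-\frac2\gamma(\nabla f_t(x_t)+q_t)$.
> 5. Set $\lambda_{t+1}=\lambda_t+(\mu_t-\lambda_t)/w$.

Ties are broken by fixed measurable rules. For $\Delta=1$, the penalty $\sigma$ has order $T^{1/7}$, whereas [3] uses $T^{-1/2}$.

## 3. Convergence Analysis

We split the model error into a mean-zero part, a part with small partial sums, and a remainder. Smoothness makes the first part cost only its variance. The penalty term controls the second.

We use the following published result.

**Lemma 1 (Baby and Wang [10]).** *Let $1\le L\le L'$. There is a deterministic online forecaster with predictions $y_t\in[-L,L]$ such that, for every length $H$, all labels $c_t\in[-L',L']$ and all comparators $u_t\in[-L,L]$,*

$$\sum_{t=1}^H\big[(y_t-c_t)^2-(u_t-c_t)^2\big]\le\tilde O\Big(1+H^{1/3}\Big(\sum_{t<H}|u_{t+1}-u_t|\Big)^{2/3}\Big).$$

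*The hidden factor depends on $L,L'$ and is polylogarithmic in $H$.*

Our labels are bounded by $L'=L+2(L+\kappa)/\gamma$. From now on, write

$$e_t=\|\hat g_t-G_t\|_*,\quad z_t=\frac{\mu_t-\lambda_t}{\sigma},\quad B=N+\sqrt w\,\Delta,\quad Z=E\sum_t\|x_t-x_t^*\|^2.$$

**Lemma 2.** *On every sample path the following hold.*

*(a) $\langle\mu_t,\hat g_t(x_t)+\tau\mathbf 1\rangle\ge\langle\mu_t,z_t\rangle$.*

*(b) For each $i$, we have $\hat g_{t,i}(x_t)+\tau\le z_{t,i}+Ce_t^2$. Moreover, $|z_{t,i}|\le\Lambda/\sigma$ and $\sum_tz_{t,i}\le\Lambda w/\sigma$.*

*(c) For any vectors $\beta_t$ with partial sums $S_t=\sum_{s\le t}\beta_s$,*

$$\sum_t\langle\mu_t,\beta_t-z_t\rangle\le\frac\sigma2\sum_t\Big(\|\beta_t\|^2+\frac{\|S_t\|^2}{w^2}\Big).$$

**Proof.** (a) This is the variational inequality of the projection in (3), tested at $0\in\mathcal M$.

(b) By convexity, $\lambda_t\in\mathcal M$ for all $t$. Hence $|z_{t,i}|\le\Lambda/\sigma$, and the bound on the sum follows from $\sum_tz_t=w\lambda_{T+1}/\sigma$.

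If $e_t>\gamma/4$, the first claim holds because $\hat g_t$ and $z_t$ are bounded. If $e_t\le\gamma/4$, then $\hat g_t(x_t^\circ)+\tau\mathbf 1\le-\frac\gamma2\mathbf 1$. Part (a) and (5) give

$$\langle\mu_t,z_t\rangle+\tfrac\gamma2\|\mu_t\|\le\kappa D.$$

If $\|\mu_t\|=\Lambda$, then $\langle\mu_t,\mu_t-\lambda_t\rangle\ge0$, and this inequality contradicts the choice of $\Lambda$. So the norm bound in $\mathcal M$ is inactive, and $\mu_t=[\lambda_t+\sigma(\hat g_t(x_t)+\tau\mathbf 1)]_+$. Therefore $\hat g_t(x_t)+\tau\mathbf 1\le z_t$.

(c) Use $\mu_t=\lambda_t+\sigma z_t$ and $\lambda_{t+1}=\lambda_t+\sigma z_t/w$. Telescoping $\|\lambda_t\|^2$ and using $w\ge1$ gives

$$\sum_t\langle\mu_t,z_t\rangle\ge\frac\sigma2\sum_t\|z_t\|^2+\frac w{2\sigma}\|\lambda_{T+1}\|^2.$$

Summation by parts gives

$$\sum_t\langle\mu_t,\beta_t\rangle=\sigma\sum_t\langle z_t,\beta_t-S_t/w\rangle+\langle\lambda_{T+1},S_T\rangle.$$

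By Young's inequality, the difference is at most

$$\frac\sigma2\Big(\sum_t\|\beta_t-S_t/w\|^2+\frac{\|S_T\|^2}w\Big).$$

Expand the square and use $2\sum_t\langle\beta_t,S_t\rangle\ge\|S_T\|^2$. ∎

**Lemma 3.** *Suppose that for $t\in I_k$,*

$$(\hat g_t-G_t)(x_t^*)=\nu_k+\beta_t+d_t, \tag{6}$$

*where $\nu_k$ is determined before block $k$, $E\nu_k=0$, and $E\|\nu_k\|^2\le5L^2/|I_k|$. Then, with $S_t$ as above,*

$$\mathrm{Regret}(T)+\frac\gamma8Z\le\tilde O(B)+CT\tau+C\,E\sum_t(e_t^2+\|d_t\|)+\frac\sigma2E\sum_t\Big(\|\beta_t\|^2+\frac{\|S_t\|^2}{w^2}\Big).$$

**Proof.** *Step 1: a comparator that absorbs $\nu_k$.* Let $s$ be the first round of $I_k$, and let $\mathcal A=\{i:G_{s,i}(x_s^*)\ge-\gamma\}$. Assumption 2 gives a deterministic matrix $V_k$ with $\|V_k\|\le1/\gamma$ and

$$\langle\nabla G_{s,i}(x_s^*),V_k\nu\rangle=\nu_i\qquad(i\in\mathcal A,\ \nu\in\mathbb R^m).$$

Put $v_k=V_k\nu_k$ if $\|\nu_k\|\le\gamma^2$, and $v_k=0$ otherwise. Then $\|v_k-V_k\nu_k\|\le\|\nu_k\|^2/\gamma^3$. For $t\in I_k$, the point $u_t=x_t^*-v_k$ is predictable and lies in $X$.

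The vector $\nabla F_t(x_t^*)$ is deterministic and $EV_k\nu_k=0$. Smoothness therefore gives

$$EF_t(u_t)-F_t(x_t^*)\le C\,E\|\nu_k\|^2. \tag{7}$$

We claim that for every $i$,

$$G_{t,i}(u_t)+\nu_{k,i}\le C\|\nu_k\|\big(\|\nu_k\|+\Delta(I_k)\big). \tag{8}$$

The value and the Jacobian of $G_t$ at $x_t^*$ differ from those of $G_s$ at $x_s^*$ by at most $L\Delta(I_k)$. For $i\in\mathcal A$, (8) thus follows from Taylor's formula and $G_{t,i}(x_t^*)\le0$.

For $i\notin\mathcal A$, the left side of (8) is at most $C\|\nu_k\|$. It is also at most $-\gamma+C(\|\nu_k\|+\Delta(I_k))$. If it is positive, the second bound gives $\|\nu_k\|+\Delta(I_k)\ge\gamma/C$, and the first bound then implies (8).

The map $\hat g_t-G_t$ is $e_t$-Lipschitz. Combining (6), (8) and $\mu_t\in\mathcal M$, we obtain

$$\langle\mu_t,\hat g_t(u_t)\rangle\le\langle\mu_t,\beta_t\rangle+C\big(\|d_t\|+e_t^2+\|\nu_k\|^2+\Delta(I_k)\|\nu_k\|\big). \tag{9}$$

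*Step 2: the primal inequality.* Let $\phi_t=\nabla f_t(x_t)+q_t$. By (4), $\langle\phi_t,x_t-y_t\rangle\le-\frac{\gamma D}2\|x_t-y_t\|$. Also $\|y_t-u_t\|^2-\|x_t-u_t\|^2\le2D\|x_t-y_t\|$. Hence

$$\begin{aligned}\langle\phi_t,x_t-u_t\rangle-\frac\gamma4\|x_t-u_t\|^2&\le\langle\phi_t,y_t-u_t\rangle-\frac\gamma4\|y_t-u_t\|^2\\&=\frac\gamma4\big(\|y_t-c_t\|^2-\|u_t-c_t\|^2\big).\end{aligned}$$

Within $I_k$, the path length of $u_t$ is at most $\Delta(I_k)$. Apply Lemma 1 pathwise in each block and coordinate. Since $w^{1/3}\Delta(I_k)^{2/3}\le1+\sqrt w\,\Delta(I_k)$, the right side sums to at most $\tilde O(B)$.

Both $x_t$ and $u_t$ are predictable, so $\nabla f_t(x_t)$ may be replaced by $\nabla F_t(x_t)$ in expectation. Strong convexity, (5) and Lemma 2(a) give

$$E\sum_t\Big[F_t(x_t)-F_t(u_t)+\frac\gamma4\|x_t-u_t\|^2\Big]\le\tilde O(B)+E\sum_t\langle\mu_t,\hat g_t(u_t)+\tau\mathbf 1-z_t\rangle.$$

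Now insert (7), (9), Lemma 2(c), and $\|x_t-u_t\|^2\ge\frac12\|x_t-x_t^*\|^2-\|v_k\|^2$. The terms containing $\nu_k$ contribute at most

$$C\sum_k|I_k|\big(E\|\nu_k\|^2+\Delta(I_k)E\|\nu_k\|\big)\le CB.\qquad∎$$

We next analyze the models. Let $\zeta_t=g_t(x_t)-G_t(x_t)$, a bounded martingale difference sequence. Let $\mathcal E$ be the event that, for every interval $I$,

$$\|\bar g_I-\bar G_I\|_*\le\frac\ell{\sqrt{|I|}},\qquad\Big\|\sum_{t\in I}\zeta_t\Big\|\le\ell\sqrt{|I|}.$$

For the first bound, apply Hoeffding's inequality to each entry of the value and the Jacobian on a $1/T$-net of $X$, and extend by Lipschitz continuity. For the second, apply Azuma's inequality. A union bound over at most $(CT)^{n+2}$ events shows that $\Pr(\mathcal E)\ge1-1/T$ when $C_0$ is a sufficiently large constant. We fix such a $C_0$.

**Lemma 4.** *On $\mathcal E$, the pilot satisfies*

*(a) $\sum_t\min\{1,\sqrt w\,\|A_{t+1}-A_t\|_*\}=\tilde O(J)$;*

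*(b) $\sum_{t\in I}\|A_t-G_t\|_*^2=\tilde O\big(1+\sqrt{|I|}\,\Delta(I)\big)$ for every interval $I$.*

**Proof.** Let the $j$-th update occur in round $t_j$, use the interval $W_j$, and change the pilot by $h_j$ in norm. Put $t_0=0$ and $\omega_j=\Delta((t_{j-2},t_j])$ for $j\ge2$. Then $h_1\le L$ and $\sum_j\omega_j\le2\Delta$.

By (2), $\|\bar g_{W_j}-\bar G_{W_j}\|_*\le h_j/3$. For $j\ge2$, the triangle inequality gives $h_j\le h_j/3+\omega_j+h_{j-1}/3$, that is,

$$h_j\le\tfrac12h_{j-1}+\tfrac32\omega_j. \tag{10}$$

(a) Iterating (10) gives $h_j\le2^{1-j}L+h_j'$, where $h'_j\ge0$ and $\sum_jh_j'\le6\Delta$. The sum in (a) is therefore at most $C\log(eT)+6\sqrt w\,\Delta$.

(b) Cut $I$ greedily into at most $1+\sqrt{|I|}\,\Delta(I)$ pieces, each with drift at most $|I|^{-1/2}$. Fix one piece.

If $t_{j-2}$ and $t_j$ lie in this piece, then $h_j>6|I|^{-1/2}\ge6\omega_j$. Thus (10) gives $h_j\le\frac23h_{j-1}$. Since $6/\sqrt T\le h_j\le2L$, the piece contains at most $C\log(eT)$ update rounds. Each contributes at most $4L^2$ to the sum.

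Deleting these rounds leaves at most $C\log(eT)$ intervals $W$. On each of them the pilot is constant and (2) fails. For $t\in W$ we therefore have

$$\|A_t-G_t\|_*\le\frac{3\ell}{\sqrt{|W|}}+\frac\ell{\sqrt{|W|}}+\frac1{\sqrt{|I|}}\le\frac{5\ell}{\sqrt{|W|}}.$$

So each $W$ contributes at most $25\ell^2$, and each piece contributes $\tilde O(1)$. ∎

**Theorem 1.** *Under Assumptions 1–3, FMALM with margin $\tau\in[0,\gamma/4]$ satisfies, for every $i$,*

$$\mathrm{Regret}(T)\le\tilde O(\Phi)+CT\tau,\qquad\mathrm{Violation}_i(T)\le\tilde O(\Phi)-T\tau/2.$$

*If $\Delta\ge T^{-1/3}$, the second bound also holds for all the realized sums $\sum_tg_{t,i}(x_t)$ with probability at least $1-1/T$.*

Taking $\tau=0$ bounds both measures by $\tilde O(\Phi)$. If $\Delta\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and $T$ is large, a margin $\tau=\tilde O(\Phi/T)$ makes every violation nonpositive and keeps the regret at $\tilde O(\Phi)$.

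**Proof.** *Case 1: the filtered model.* Here $\Phi^3\ge\max\{T,T\Delta^2\}$ and $\Phi^7\ge T^3\Delta^2$. The choice of $w$ and $\sigma$ gives

$$B+\sigma J+\frac w\sigma+\sqrt{wJ}\le C\Big(\frac Tw+\sqrt w\,\Delta+\sqrt w+w^{3/4}\Delta^{1/2}\Big)\le C\Phi. \tag{11}$$

Put $a_t=(A_t-G_t)(x_t^*)$ and $a'_t=(A_t-G_t)(x_t)$, so that $r=\zeta-a'$. Then (6) holds with

$$\nu_k=2\bar\zeta_{k-1}-\bar\zeta_{k-2},\qquad\beta=a-\mathsf Ka,\qquad d=\mathsf K(a-a').$$

The conditions on $\nu_k$ hold because the $\zeta_t$ are martingale differences with $E\|\zeta_t\|^2\le L^2$.

By Jensen's inequality, $\mathsf K$ has norm at most $3$ in both the $\ell_1$ and the $\ell_2$ norm on sequences. On $\mathcal E$ we have $\|\nu_k\|\le3\ell/\sqrt w$. Also $\hat g_t-G_t=A_t-G_t+\nu_k-(\mathsf Ka')_t$. Lemma 4(b), applied to each block, therefore gives on $\mathcal E$

$$\sum_t\|A_t-G_t\|_*^2+\sum_te_t^2=\tilde O(B). \tag{12}$$

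We need a sharper estimate for $\beta$. For any sequence $a$ and $t\in I_k$, telescoping gives

$$\sum_{s\le t}(a-\mathsf Ka)_s=w(\bar a_{k-1}-\bar a_{k-2})+\sum_{s\in I_k,\,s\le t}(a-\mathsf Ka)_s. \tag{13}$$

Let $U_k=I_{k-2}\cup I_{k-1}\cup I_k$, omitting blocks with nonpositive index, and put

$$H_k=\sum_{t\in I_k}\big(\|\beta_t\|^2+\|S_t\|^2/w^2\big).$$

By (13), the Cauchy–Schwarz inequality and Lemma 4(b), on $\mathcal E$,

$$H_k\le C\sum_{t\in U_k}\|a_t\|^2=\tilde O\big(1+\sqrt w\,\Delta(U_k)\big). \tag{14}$$

For $k\ge3$ and $t\in I_k$, both $\beta_t$ and the right side of (13) are unchanged when a constant is subtracted from $a$ on $U_k$. Hence also $H_k\le Cwo_k^2$, where $o_k$ is the path length of $a$ on $U_k$. Use this bound when $\sqrt w\,o_k\le1$, and (14) otherwise. We obtain

$$H_k\le\tilde O\big(\min\{1,\sqrt w\,o_k\}+\sqrt w\,\Delta(U_k)\big)\qquad(k\ge3).$$

Now $\|a_{t+1}-a_t\|\le\|A_{t+1}-A_t\|_*+2L\delta_t$. The function $\min\{1,\cdot\}$ is subadditive, and each round lies in at most three sets $U_k$. Lemma 4(a), together with (14) for $k\le2$, gives on $\mathcal E$

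$$\sum_kH_k=\tilde O(J). \tag{15}$$

The left sides of (12) and (15) never exceed $CT$. Both bounds therefore hold in expectation as well. Finally,

$$\sum_t\|d_t\|\le3\sum_t\|A_t-G_t\|_*\|x_t-x_t^*\|.$$

By Young's inequality and (12), the term containing $d_t$ in Lemma 3 is at most $\gamma Z/8+\tilde O(B)$. Thus $\mathrm{Regret}(T)\le\tilde O(B+\sigma J)+CT\tau$, and (11) gives the regret bound.

For the violation, note that $g_t(x_t)=\hat g_t(x_t)+(r-\mathsf Kr)_t$. By (13), the sum $\sum_{t\le T}(r-\mathsf Kr)_t$ is a combination, with bounded coefficients, of the sums of $r=\zeta-a'$ over the last three blocks. On $\mathcal E$, its norm is at most

$$C\ell\sqrt w+C\Big(w\sum_{t\in U_N}\|a_t'\|^2\Big)^{1/2}=\tilde O(\sqrt{wJ}).$$

Lemma 2(b), (11) and (12) now give, on $\mathcal E$,

$$\sum_tg_{t,i}(x_t)+T\tau\le\tilde O\big(w/\sigma+B+\sqrt{wJ}\big)=\tilde O(\Phi).$$

The left side never exceeds $CT$, so the bound also holds in expectation. Since $Eg_{t,i}(x_t)=EG_{t,i}(x_t)$, this completes Case 1.

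*Case 2: the averaged model.* Here $\Delta<1$ and $\Phi\ge1+\sqrt{T\Delta}$. Since $N\le T/w+C\log(eT)$, we have $B\le N+w\Delta=\tilde O(\Phi)$.

Take $\beta=0$ and $\nu_1=0$. For $k\ge2$, let $s$ be the first round of $I_k$ and take

$$\nu_k=(\bar g_{I_{k-1}}-\bar G_{I_{k-1}})(x_s^*).$$

The conditions on $\nu_k$ hold because $|I_k|\le2|I_{k-1}|$. Define $d_t$ by (6). For $t\in I_k$ with $k\ge2$,

$$\|d_t\|\le C\Delta(I_{k-1}\cup I_k),\qquad e_t\le\|\bar g_{I_{k-1}}-\bar G_{I_{k-1}}\|_*+\Delta(I_{k-1}\cup I_k).$$

Using $\mathcal E$, we get $E\sum_t(e_t^2+\|d_t\|)=\tilde O(N+w\Delta)$. Lemma 3 gives

$$\mathrm{Regret}(T)+\gamma Z/8\le\tilde O(\Phi)+CT\tau, \tag{16}$$

which proves the regret bound.

Lemma 2(b) with $\sigma=T$, together with (6) and $E\nu_k=0$, gives $EG_{t,i}(x_t)\le\chi_t-\tau$, where

$$\chi_t=\Lambda/T+E\big[Ce_t^2+\|d_t\|+e_t\|x_t-x_t^*\|\big].$$

By the Cauchy–Schwarz inequality, $\chi:=\sum_t\chi_t\le\tilde O(\Phi+\sqrt{\Phi Z})$.

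Slater's condition gives deterministic multipliers $\lambda_t^*\ge0$ with $\|\lambda_t^*\|_1\le LD/\gamma$ and

$$F_t(x)-F_t(x_t^*)\ge-\langle\lambda_t^*,G_t(x)\rangle\qquad(x\in X).$$

Hence $\mathrm{Regret}(T)\ge-C\chi$. Inserting this into (16) and using Young's inequality gives $Z\le\tilde O(\Phi)+CT\tau$. A second use of Young's inequality gives $\chi\le\tilde O(\Phi)+T\tau/2$. Since $\mathrm{Violation}_i(T)\le\chi-T\tau$, the proof is complete. ∎

## 4. Lower Bounds

In this section $n=m=1$ and $X=[-1,1]$. Algorithms may be randomized and may know all problem constants. The symbols $w,J,N$ now denote parameters of the constructions.

### 4.1. Optimality of the Rate

Consider the allocation problem

$$f_t(x)=\tfrac12x^2-p_tx,\qquad g_t(x)=x-\xi_t. \tag{17}$$

Here $p_t\in[1,5]$ is a price, and $\xi_t\in\{-1,1\}$ has mean $b_t\in[-\frac12,\frac12]$. Then $x_t^*=b_t$ and $\delta_t=2|b_{t+1}-b_t|$. Assumptions 1 and 2 hold with $L=6$ and $\gamma=1/2$.

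We let rare, small changes in $b_t$ be followed by an unfavorable change in price. A learner that reacts early mostly follows noise. A learner that waits must correct its consumption at a worse price. The mechanism resembles adverse selection in market making [18].

For $j\le w$ signs, let $\mathcal L_\pm$ be the likelihood ratio of mean $\pm\varepsilon$ to mean zero, and let $E_0$ denote expectation under mean zero. If $w\varepsilon^2\le1$, then

$$E_0(\mathcal L_+-\mathcal L_-)^2=2(1+\varepsilon^2)^j-2(1-\varepsilon^2)^j\le4\sinh(w\varepsilon^2)\le5w\varepsilon^2. \tag{18}$$

**Lemma 5.** *Let $w,J$ be positive integers, $N=\lfloor T/w\rfloor$ and $0<\varepsilon\le1/2$. Suppose that*

$$J\le N,\qquad\max\{w,J\}\,\varepsilon^2\le1,\qquad\sqrt J\,w\varepsilon\le N.$$

*For every algorithm there is an instance (17) with total drift at most $4J\varepsilon$ on which*

$$\max\{\mathrm{Regret}(T),\mathrm{Violation}_1(T)\}\ge\sqrt J\,w\varepsilon/192.$$

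**Proof.** Put $h=J^{-1/2}$ and $\varrho=J/(4N)\le1/4$. Before play, draw $s_1,\dots,s_N\in\{0,\pm1\}$ in order, as follows.

Let $\pi_k=3-h\sum_{j<k}s_j$. Call $k$ *live* if $|\pi_k-3|<1$ and fewer than $J$ earlier signs are nonzero. If $k$ is live, take $s_k=\pm1$ with probability $\varrho/2$ each, and $s_k=0$ otherwise. If $k$ is not live, take $s_k=0$.

Then $(\pi_k)$ is a martingale in $[1,5]$. By the inequalities of Chebyshev and Markov,

$$\Pr(k\text{ is not live})\le h^2\varrho N+\varrho N/J=\tfrac12.$$

In the $k$-th block of $w$ rounds, set $p_t=\pi_k$ and $b_t=\varepsilon s_k$. In any remaining rounds, set $p_t=\pi_{N+1}$ and $b_t=0$. Every resulting instance has total drift at most $4J\varepsilon$.

The average of $\mathrm{Regret}(T)+\pi_{N+1}\mathrm{Violation}_1(T)$ over these instances is

$$E\sum_t\Big[\tfrac12(x_t^2-b_t^2)+(\pi_{N+1}-p_t)(x_t-b_t)\Big]. \tag{19}$$

The remaining rounds contribute nonnegative terms. Fix $t$ in block $k$. Given the signs and the history through that block, $\pi_{N+1}-p_t$ has mean $-hs_k$.

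Let $\hat s_t$ be the conditional mean of $s_k$ given the earlier signs, the observations before round $t$, and the learner's randomness. Minimizing over $x_t$, the $t$-th term of (19) is at least

$$(h\varepsilon-\varepsilon^2/2)\,Es_k^2-\tfrac12h^2E\hat s_t^2. \tag{20}$$

The price in block $k$ does not depend on $s_k$. Thus $\hat s_t=0$ if $k$ is not live, and otherwise Bayes' rule gives

$$\hat s_t=\frac{\frac\varrho2(\mathcal L_+-\mathcal L_-)}{1-\varrho+\frac\varrho2(\mathcal L_++\mathcal L_-)}.$$

The denominator is the density of the observed signs relative to the mean-zero law. By (18),

$$E[\hat s_t^2\mid k\text{ live}]\le\frac{\varrho^2}{4(1-\varrho)}\,5w\varepsilon^2\le2\varrho^2w\varepsilon^2.$$

The hypotheses give $\varepsilon\le h$ and $h\varrho w\varepsilon\le1/4$. Hence (20) is at least

$$\Pr(k\text{ live})\,\varrho h\varepsilon\big(\tfrac12-\tfrac14\big)\ge\varrho h\varepsilon/8.$$

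Summing over $Nw$ rounds shows that (19) is at least $\sqrt J\,w\varepsilon/32$. Some instance attains at least this average. Since $1\le\pi_{N+1}\le5$, the claim follows. ∎

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $T\ge1$, all $\Delta\in[0,T]$ and every algorithm, some instance satisfying Assumptions 1–3 with $L=6$ and $\gamma=1/2$ has*

$$\max\{\mathrm{Regret}(T),\mathrm{Violation}_1(T)\}\ge c\,\Phi(T,\Delta).$$

**Proof.** Suppose first that $T^{-1}\le\Delta\le T^{-1/3}$. Take

$$J=1,\qquad\varepsilon=\Delta/4,\qquad w=\lfloor\sqrt{T/\Delta}\rfloor.$$

Then $w\le T$, $w\varepsilon^2\le\sqrt{T\Delta^3}\le1$, and $w\varepsilon\le\sqrt{T\Delta}/4\le N$. Lemma 5 gives the lower bound $c\sqrt{T\Delta}$.

Next suppose that $T^{-1/3}\le\Delta\le T^{1/4}$. Put $W=T^{4/7}\Delta^{-2/7}$ and take

$$w=\lfloor W\rfloor,\qquad J=\lfloor\Delta\sqrt W\rfloor,\qquad\varepsilon=\frac1{4\sqrt W}.$$

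In this range,

$$1\le\Delta\sqrt W\le\min\{W,T/W\},\qquad\Delta^{1/2}W^{3/4}=T/W=T^{3/7}\Delta^{2/7}.$$

So the hypotheses of Lemma 5 hold and $4J\varepsilon\le\Delta$. This gives the lower bound $cT^{3/7}\Delta^{2/7}$.

It remains to prove $c(1+T^{1/3}\Delta^{2/3})$ for all $\Delta$. This is the classical estimation bound (see [15]), and we include the argument. Take $g_t\equiv-1$ and $f_t(x)=\frac12x^2-\theta_tx$, where $\theta_t\in\{-1,1\}$ has mean $b_t$. Put

$$w=\min\{T,\lceil(T/\Delta)^{2/3}\rceil\},\qquad\varepsilon=\frac1{4\sqrt w},$$

with $w=T$ if $\Delta=0$. On each block of length $w$, let $b_t$ be $\varepsilon$ times an independent uniform sign. The drift is zero if $w=T$, and at most $2\varepsilon T/w\le\Delta$ otherwise.

By (18), the posterior mean $\hat s_t$ of the current sign satisfies

$$E\hat s_t^2\le E|\hat s_t|=\tfrac12E_0|\mathcal L_+-\mathcal L_-|\le\tfrac12.$$

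The average regret is therefore $\frac12\sum_tE(x_t-b_t)^2\ge T\varepsilon^2/4=T/(64w)$, which has the required order. For $\Delta<T^{-1}$ and for $\Delta>T^{1/4}$, this bound alone has order $\Phi$. ∎

### 4.2. The Drift of the Minimizers Is Not Enough

The term $\|G_{t+1}-G_t\|_*$ cannot be dropped from Assumption 3. The reason is that a mixture of regular constraints can imitate a nearly flat constraint, to which a two-point argument as in [8] applies.

**Proposition 1.** *For every algorithm there is an instance satisfying Assumptions 1 and 2 with $L=48$ and $\gamma=1/2$, and with $x_1^*=\dots=x_T^*$, on which*

$$\max\{\mathrm{Regret}(T),\mathrm{Violation}_1(T)\}\ge\sqrt T/4.$$

**Proof.** Fix $b\in\{0,\frac12\}$. Before play, draw independent signs $s_t$ with mean $T^{-1/2}$, and put $p_t=2+3s_t$. In round $t$, draw $Y\in\{-1,1\}^3$ with probabilities

$$\tfrac18\Big(1+\tfrac1{16}(p_tY_1+s_tY_2+s_tbY_3)\Big).$$

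Reveal $f_t(x)=\frac12x^2-16Y_1x$ and $g_t(x)=16(Y_2x-Y_3)$. Then $F_t(x)=\frac12x^2-p_tx$ and $G_t(x)=s_t(x-b)$. The assumptions hold, and $x_t^*=b$.

After averaging over the signs, the observations are i.i.d. The one-round laws for the two values of $b$ have $\chi^2$-divergence at most $1/(512T)$. By Pinsker's inequality, the laws of all observations are within total variation distance $1/32$. Hence the means $M_b$ of $T^{-1}\sum_tx_t$ differ by at most $1/16$.

For $b=0$, the average violation is $\sqrt T\,M_0$. This proves the claim if $M_0\ge1/4$. Otherwise $M_{1/2}\le5/16$. By convexity, the average regret for $b=1/2$ is then at least

$$T\big(Ep_1-\tfrac12\big)\big(\tfrac12-M_{1/2}\big)\ge T/4.\qquad∎$$

## 5. Conclusions

Theorems 1 and 2 determine, up to logarithmic factors, the minimax regret and constraint violation of regular strongly convex online stochastic optimization for every drift level $\Delta\in[0,T]$. An augmented Lagrangian method can go below $\sqrt T$ when $\Delta\ll T^{1/4}$. Its penalty balances a regret term $\sigma J$ against a violation term $w/\sigma$, and the lower bound shows that the resulting exponent $3/7$ belongs to the problem itself.

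The result uses stronger assumptions than the convex theory in [3]. It treats the dimension and the number of constraints as fixed, and it requires a known drift bound and distributions that do not react to the learner. The test (2) involves a supremum over $X$, which may be expensive for nonlinear constraints in high dimension. It remains open whether the same rate holds when curvature comes only from the constraints.
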